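\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Cp}{\mathbb{C}^+}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Kernel estimation of spectral densities of sample covariance matrices: The exact bandwidth condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

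\begin{document}
\maketitle

\begin{abstract}
We determine the bandwidths $h\to0$ for which the kernel estimator of the limiting spectral density of a general sample covariance matrix is uniformly consistent. Independence is replaced by a conditional moment bound on quadratic forms of the observations. Over this class of models, the condition $nh\log\log n/\log n\to\infty$ is necessary and sufficient. We also find the exact condition when the moment bound grows with $n$, and when the tails are light.
\end{abstract}

\section{Introduction}

Let $\bx_1,\ldots,\bx_n$ be random vectors in $\mathbb{R}^p$ with $E\bx_j\bx_j^T=\bI$, let $\mathbf{X}_n=(X_{ij})$ be the matrix with these columns, and let $\bT_n$ be a nonrandom nonnegative definite matrix. The object of this paper is the sample covariance matrix
\[
\bA_n=\frac1n\bT_n^{1/2}\mathbf{X}_n\mathbf{X}_n^T\bT_n^{1/2}.
\]
We write $F^{\bA}$ for the empirical distribution function of the eigenvalues of $\bA$.

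Assume that $c_n=p/n\to c$ and that $H_n=F^{\bT_n}$ has a weak limit $H$. For i.i.d.\ centered entries, Mar\v{c}enko and Pastur \cite{MP} and Silverstein \cite{S} showed that $F^{\bA_n}$ has a nonrandom limit $F_{c,H}$. Let $m(z)=\int(t-z)^{-1}dF_{c,H}(t)$ for $z\in\Cp=\{\Im z>0\}$. Then $\underline m(z)=-(1-c)/z+cm(z)$ is the Stieltjes transform of a probability distribution on $[0,\infty)$, and
\begin{equation}\label{MP}
z=-\frac1{\underline m}+c\int\frac{t\,dH(t)}{1+t\underline m}.
\end{equation}
By Theorem 1.1 of Silverstein and Choi \cite{SC}, $m$ extends continuously to $\Cp\cup(0,\infty)$, and $F_{c,H}$ has the continuous density $f_{c,H}=\pi^{-1}\Im m$ on $(0,\infty)$.

This density rarely has a closed form. Jing, Pan, Shao and Zhou \cite{JPSZ} estimated it by smoothing the eigenvalues of $\bA_n$ with a kernel of bandwidth $h$. Their main theorem gives uniform consistency in probability when the entries are i.i.d.\ with sixteen moments, $nh^{5/2}\to\infty$, $c<1$ and the support of $F_{c,H}$ is an interval away from the origin. They conjectured that four moments are enough. A central limit theorem for the estimator is given by Pan, Shao and Zhou \cite{PSZ}.

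Smaller bandwidths are accessible through local laws. For independent entries with moments of all orders, Pillai and Yin \cite{PY} (for $\bT_n=\bI$) and Knowles and Yin \cite{KY} (for general $\bT_n$) reach the scale $n^{-1+\eps}$. The closest results to ours are those of Fan, Ma, Paquette and Wang \cite{FMPW} and Ma and Misiakiewicz \cite{MM}. They reach the same scale for independent columns whose quadratic forms concentrate in every $L^r$. These theorems give nearly optimal errors, but for general $\bT_n$ they require regularity of the part of the spectrum under study.

Finer scales are known in more special models. See Erd\H{o}s, Schlein and Yau \cite{ESY} and Cacciapuoti, Maltsev and Schlein \cite{CMS} for independent light-tailed entries, Bourgade, Mody and Pain \cite{BMP} for $\beta$-ensembles, and Aggarwal \cite{A} for the bulk of Wigner matrices with $2+\eps$ moments. On the global scale, weak assumptions on quadratic forms are known to suffice; see Bai and Zhou \cite{BZ} and Yaskov \cite{Y}.

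We assume only one conditional moment, of order $q\in(1,2]$, for quadratic forms. Neither the coordinates nor the observations need be independent, and $F_{c,H}$ may have gaps, cusps or irregular edges. For this class we find the exact bandwidth condition for uniform consistency. The conjecture of \cite{JPSZ} follows as a special case, with $n^{-2/5}$ replaced by $\log n/(n\log\log n)$.

\section{Methodology and main results}

With $\mu_1,\ldots,\mu_p$ the eigenvalues of $\bA_n$, the estimator of \cite{JPSZ} is
\[
f_n(x)=\frac1{ph}\sum_{l=1}^pK\Bigl(\frac{x-\mu_l}{h}\Bigr).
\]
Writing $V(\cdot)$ for total variation, we require of the kernel that
\begin{equation}\label{K}
K\in L^1(\mathbb{R}),\qquad\int K(u)\,du=1,\qquad V(K)<\infty,\qquad\lim_{|u|\to\infty}uK(u)=0.
\end{equation}

For each $n$, let $(\bx_j)$ be adapted to a filtration $(\mathcal F_j)_{0\le j\le n}$, and let $E_j$ and $P_j$ denote expectation and probability given $\mathcal F_j$. We write $\|\bB\|$ for the spectral norm and $\|\bB\|_q$ for the $\ell^q$ norm of the singular values. Our assumptions are as follows.

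\begin{itemize}
\item[(A)] $c_n\to c\in(0,\infty)$, $\sup_n\|\bT_n\|<\infty$, and $H_n\to H$ weakly, where $H$ is not the point mass at $0$.
\item[(B)] $E_{j-1}\bx_j\bx_j^T=\bI$. There are constants $q\in(1,2]$ and $M_0$ and a sequence $\kappa_n\ge1$ such that, for all $j$ and all real symmetric $\bB$,
\begin{equation}\label{mom}
E_{j-1}|\bx_j^T\bB\bx_j-\tr\bB|^q\le M_0\kappa_n^{q-1}\|\bB\|_q^q.
\end{equation}
If $q<2$, the nonzero eigenvalues of $\bT_n$ are at least some constant $\tau_0>0$.
\end{itemize}

\begin{theorem}\label{t1}
Assume \eqref{K}, {\rm(A)} and {\rm(B)}, and let $0<a<b<\infty$. If $h\to0$ and
\begin{equation}\label{h1}
nh/\kappa_n\to\infty,
\end{equation}
then, for every $r\ge1$,
\begin{equation}\label{mean}
\sup_{x\in[a,b]}E|f_n(x)-f_{c,H}(x)|^r\to0.
\end{equation}
If, in addition,
\begin{equation}\label{h2}
\frac{nh\log(nh/\kappa_n)}{\log n}\to\infty,
\end{equation}
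then
\begin{equation}\label{unif}
\sup_{x\in[a,b]}|f_n(x)-f_{c,H}(x)|\to0\qquad\text{almost surely}.
\end{equation}
\end{theorem}

For bounded $\kappa_n$, conditions \eqref{h1} and \eqref{h2} together are equivalent to
\begin{equation}\label{h3}
nh\log\log n/\log n\to\infty.
\end{equation}
Light tails permit a smaller bandwidth. The following conditional Hanson--Wright inequality implies (B) with $q=2$ and $\kappa_n=1$, and we use these values whenever it is assumed.

\begin{itemize}
\item[(B$'$)] $E_{j-1}\bx_j\bx_j^T=\bI$. There is a constant $M_0$ such that, for all $j$, all real symmetric $\bB\ne0$ and all $t>0$,
\[
P_{j-1}\bigl(|\bx_j^T\bB\bx_j-\tr\bB|>t\bigr)\le2\exp\Bigl(-\frac1{M_0}\min\Bigl\{\frac{t^2}{\|\bB\|_2^2},\frac t{\|\bB\|}\Bigr\}\Bigr).
\]
\end{itemize}

\begin{theorem}\label{t2}
Assume \eqref{K}, {\rm(A)} and {\rm(B$'$)}. Then \eqref{unif} holds for all $0<a<b<\infty$, provided that $h\to0$ and
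\begin{equation}\label{h4}
nh/\sqrt{\log n}\to\infty.
\end{equation}
\end{theorem}

None of these bandwidth conditions can be weakened, whatever the kernel.

\begin{theorem}\label{t3}
Let $K$ satisfy \eqref{K}, and let $\bT_n=\bI$, $c_n\to c\in(0,\infty)$, $h\to0$ and $nh\to\infty$. Fix $q\in(1,2]$, a sequence $\kappa_n\ge1$, and $0<a<b<\infty$ such that $f_{c,H}$ does not vanish identically on $[a,b]$. In each of the following cases there is an array $(\bx_j)$ of the stated type for which the supremum in \eqref{unif} does not tend to zero in probability:
\begin{itemize}
\item[\rm(i)] \eqref{h1} fails, and the array satisfies {\rm(B)};
\item[\rm(ii)] \eqref{h1} holds, \eqref{h2} fails, and the array satisfies {\rm(B)};
\item[\rm(iii)] \eqref{h4} fails, and the array satisfies {\rm(B$'$)}.
\end{itemize}
In case {\rm(i)}, \eqref{mean} fails as well.
\end{theorem}

In the model of \cite{JPSZ} we obtain the following.

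\begin{corollary}\label{c1}
Assume \eqref{K} and {\rm(A)}, let $h\to0$, and let the $X_{ij}$ be i.i.d.\ with a fixed law of mean $0$ and variance $1$. Suppose either that $EX_{11}^4<\infty$, or that $E|X_{11}|^{2+\eps}<\infty$ for some $\eps>0$ and the nonzero eigenvalues of $\bT_n$ are bounded away from zero. Then $nh\to\infty$ implies \eqref{mean}, and \eqref{h3} implies \eqref{unif}. If $X_{11}$ is sub-Gaussian, then \eqref{h4} implies \eqref{unif}.
\end{corollary}

\begin{remark}
Corollary \ref{c1} contains Theorems 1 and 2 of \cite{JPSZ} and proves the conjecture in Remark 1 there. The arrays in Theorem \ref{t3} have dependent columns. Thus our conditions are exact for the classes (B) and (B$'$); we do not claim that \eqref{h3} is necessary for independent columns. The scale in \eqref{h4} is also the order of the largest bulk gap of the Gaussian unitary ensemble; see Ben Arous and Bourgade \cite{BB}.
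\end{remark}

These results rest on a tail bound with no prefactor depending on the dimension. Let $\varphi_v(u)=v/(\pi(u^2+v^2))$, and put
\[
\rho_v(x)=\int\varphi_v(x-t)\,dF^{\bA_n}(t),\qquad
\gamma_n(z)=\frac1n\tr\bT_n(\bA_n-z\bI)^{-1},\qquad
\gamma^0(z)=-1-\frac1{z\underline m(z)}.
\]
Let $N_{\bA}(x,y)$ be the number of eigenvalues of $\bA$ in $[x-y,x+y]$. Set $\psi(t)=t\log(t/\kappa_n)$ under (B), and $\psi(t)=t^2$ under (B$'$).

\begin{theorem}\label{t4}
Assume {\rm(A)} and either {\rm(B)} or {\rm(B$'$)}. For $0<a<b<\infty$ and $\eps>0$ there is a constant $M$ with the following property. If $n\ge M$, $x\in[a,b]$ and $M\kappa_n/n\le v\le1/M$, then, with probability at least $1-e^{-\psi(nv)/M}-e^{-\sqrt n/M}$,
\begin{itemize}
\item[\rm(i)] $|\rho_v(x)-f_{c,H}(x)|\le\eps$;
\item[\rm(ii)] $N_{\bA_n}(x,y)\le Mny$ for all $y\ge v$;
\item[\rm(iii)] $|\gamma_n(x+iv)-\gamma^0(x)|\le\eps$, provided that $f_{c,H}(x)\ge\eps$.
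\end{itemize}
\end{theorem}

\section{Applications}

We give three models covered by Theorem \ref{t1}, each with $q=2$.

The first is the CDMA system discussed in \cite{JPSZ}, in which $\bx_j\in\{-1,1\}^p$ is the signature sequence of user $j$. Suppose that, given the earlier signatures, the coordinates of $\bx_j$ are symmetric and four-wise independent. The family from which $\bx_j$ is drawn may depend on the earlier signatures in any way. The left side of \eqref{mom} equals $2\sum_{l\ne l'}B_{ll'}^2$, so $\kappa_n=1$, and $f_n$ is uniformly consistent under \eqref{h3}.

Second, suppose that the conditional law of $\bx_j$ is isotropic and has Poincar\'e constant at most $\kappa_n$. The left side of \eqref{mom} is then at most $4\kappa_n\|\bB\|_2^2$. For isotropic log-concave laws, Klartag \cite{Kl} proved that the Poincar\'e constant is $O(\log p)$. Hence $nh/\log n\to\infty$ suffices for them.

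Third, consider sparsely observed data $X_{ij}=\pi_n^{-1/2}\beta_{ij}Y_{ij}$. Here the $Y_{ij}$ are i.i.d.\ and standardized with a finite fourth moment, and the $\beta_{ij}$ are i.i.d.\ Bernoulli$(\pi_n)$ variables independent of them. Then \eqref{mom} holds with $\kappa_n=1/\pi_n$. If $\pi_n\le1/\log n$, uniform consistency holds as soon as $h\to0$ and $n\pi_nh\to\infty$.

\section{Proofs of Theorems \ref{t1} and \ref{t2}}

From now on $f=f_{c,H}$, and $M$ denotes a constant that may change from line to line. In this section we take Theorem \ref{t4} as given.

\subsection{Reduction to the Cauchy kernel}

\begin{lemma}\label{l1}
Let $J=[a/4,2b]$, $\theta\in(0,1)$ and $v=\theta h$. For $x\in[a,b]$ and large $n$, there is a nonrandom function $W\ge0$ with $\int_JW\le M$ such that
\[
|f_n(x)-f(x)|\le\int_JW(t)|\rho_v(t)-f(t)|\,dt+M\bigl(\|K-K*\varphi_\theta\|_{L^1}+\theta\bigr)+o(1).
\]
Here $M$ does not depend on $\theta$ or $x$, and the $o(1)$ term is nonrandom and uniform in $x$.
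\end{lemma}

\begin{proof}
Put $\phi(y)=h^{-1}K((x-y)/h)I(|x-y|\le a/4)$ and $\phi_1=\phi-\phi*\varphi_v$. Since $uK(u)\to0$,
\[
f_n(x)=\int\phi\,dF^{\bA_n}+o(1)=\int\phi\rho_v+\int\phi_1\,dF^{\bA_n}+o(1).
\]
Uniform continuity of $f$ on $J$ gives $\int\phi f=f(x)+o(1)$. Also, $|\phi_1(y)|\le Mv$ when $|y-x|>a/2$. Let $\phi^*(t)=\sup_{|y-t|\le v}|\phi_1(y)|$. As $V(\phi_1)\le M/h$,
\[
\int\phi^*\le\|\phi_1\|_{L^1}+2vV(\phi_1)\le\|K-K*\varphi_\theta\|_{L^1}+M\theta+o(1).
\]
The mass of $[t-v,t+v]$ under $F^{\bA_n}$ is at most $2\pi v\rho_v(t)$. By Fubini's theorem,
\[
\int_{|y-x|\le a/2}|\phi_1(y)|\,dF^{\bA_n}(y)\le\pi\int_J\phi^*\rho_v\le\pi\int_J\phi^*|\rho_v-f|+M\int\phi^*.
\]
The lemma follows with $W=|\phi|+\pi\phi^*$.
\end{proof}

\subsection{Consistency of $f_n$}

Fix $\theta$ and let $v=\theta h$. We apply Theorem \ref{t4} on the interval $J$.

We have $\rho_v\le t\rho_{tv}$ for $t\ge1$, and $\rho_{tv}\le1/(tv)$. Use Theorem \ref{t4}(i) with $\eps=1$ when $tv$ is in its range, and the last bound otherwise. This gives
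\[
P(\rho_v(x)>Mt)\le e^{-t}+e^{-\sqrt n/M},\qquad t\ge1,\ x\in J.
\]
Since $\rho_v\le n$, every moment of $\rho_v(x)$ is bounded uniformly in $n$ and $x\in J$. Together with Theorem \ref{t4}(i), this yields $\sup_JE|\rho_v-f|^r\to0$ under \eqref{h1}. Apply Minkowski's inequality in Lemma \ref{l1}, and let $n\to\infty$ and then $\theta\to0$. This proves \eqref{mean}.

Under \eqref{h1} and \eqref{h2}, or under (B$'$) and \eqref{h4}, we have $\psi(nv)/\log n\to\infty$. We may therefore apply Theorem \ref{t4}(i) at all points of a grid of mesh $n^{-3}$ in $J$, with a total failure probability that is summable in $n$. Since $|\rho_v'|\le v^{-2}\le n^2$, the Borel--Cantelli lemma gives $\sup_J|\rho_v-f|\to0$ almost surely. Lemma \ref{l1}, with $\theta\to0$ along a sequence, now proves \eqref{unif} in both theorems.\qed

\subsection{Proof of Corollary \ref{c1}}

Choose $q\in(1,2]$ with $E|X_{11}|^{2q}<\infty$, taking $q=2$ in the first case. The inequality of von Bahr and Esseen \cite{vBE} gives
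\[
E\Bigl|\sum_lB_{ll}(X_{l1}^2-1)\Bigr|^q\le2E|X_{11}^2-1|^q\sum_l|B_{ll}|^q\le M\|\bB\|_q^q.
\]
The off-diagonal part of $\bx_1^T\bB\bx_1$ has second moment at most $2\|\bB\|_2^2\le2\|\bB\|_q^2$. Hence (B) holds with $\kappa_n=1$. For sub-Gaussian entries, (B$'$) is the Hanson--Wright inequality \cite{RV}.\qed

\section{Proof of Theorem \ref{t4}}

\subsection{Summary of argument}\label{s51}

We add the observations one at a time. A weighted trace of the resolvent then nearly solves a transport equation, so it is nearly constant along characteristics. This is how \eqref{MP} was first derived in \cite{MP}. Characteristics were used for local laws of matrix diffusions by Huang and Landon \cite{HL} and von Soosten and Warzel \cite{vSW}, and for covariance matrices in \cite{MM}.

In our setting the error at each step is the derivative of a holomorphic function whose imaginary part is bounded by $\pi$, however large the observation is. This is the classical bound on Krein's spectral shift for a perturbation of rank one. It turns \eqref{mom} into a Poisson tail for the error accumulated over a dyadic block of steps. We prove this tail bound at nonrandom points, and transfer it to the backward characteristic, which is not adapted, by summation by parts.

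After rescaling, we assume that $\|\bT_n\|\le1$. Sections \ref{s51}--\ref{s53} use a slightly more general setting, which is needed again in Section \ref{s6}. Let $\bS_0$, $\bD$ and $\bT\ne0$ be nonrandom real symmetric matrices with $0\le\bD\le\bT\le\bI$, and let $1\le d\le n$. The vectors $\bx_1,\ldots,\bx_d$ satisfy $E_{j-1}\bx_j\bx_j^T=\bI$ and either \eqref{mom} or (B$'$). By taking regular conditional distributions, we may apply these bounds to $\mathcal F_{j-1}$-measurable matrices. Up to constants, they also apply to complex symmetric matrices.

Fix $z=x+iv\in\Cp$ and put $k=nv$. Define
\begin{gather*}
\bs_j=n^{-1/2}\bT^{1/2}\bx_j,\qquad\bS_j=\bS_0+\sum_{l\le j}\bs_l\bs_l^T,\qquad
\bG_j(w,\zeta)=(\bS_j-z\bI-w\bT-\zeta\bD)^{-1},\\
\bR_j=\bT^{1/2}\bG_j\bT^{1/2},\qquad g_j=\frac1n\tr\bR_j,\qquad e_j=\frac1n\tr\bD\bG_j,\qquad Q_j=\frac1n\bx_j^T\bR_{j-1}\bx_j.
\end{gather*}
We work on the domain $\mathcal D$ of $(w,\zeta)\in\mathbb{C}^2$ where $\eta:=v+\Im w-|\zeta|>0$. When the argument $\zeta$ is omitted, it equals $0$.

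On $\mathcal D$ we have $\Im(z\bI+w\bT+\zeta\bD)\ge v(\bI-\bT)+\eta\bT>0$. Hence the functions above are holomorphic, and
\begin{equation}\label{ward}
\Im\bR_j\ge\eta\bR_j^*\bR_j,\qquad\|\bR_j\|\le1/\eta,\qquad0\le\Im e_j\le\Im g_j.
\end{equation}
Moreover $\Im g_j>0$, and $\Im Q_j>0$ unless $\bs_j=0$, in which case $Q_j=0$. With principal logarithms,
\[
L_j=\log(1+Q_j)-\log(1+g_{j-1})
\]
is therefore holomorphic on $\mathcal D$, and $|\Im L_j|<\pi$.

The Sherman--Morrison formula shows that $g_j-g_{j-1}$ and $e_j-e_{j-1}$ are the derivatives of $-n^{-1}\log(1+Q_j)$ in $w$ and in $\zeta$, respectively. Since $\partial_\zeta g_j=\partial_we_j$, we obtain
\begin{equation}\label{step}
g_j=g_{j-1}-\frac{\partial_wg_{j-1}}{n(1+g_{j-1})}-\frac{\partial_wL_j}n,\qquad
e_j=e_{j-1}-\frac{\partial_we_{j-1}}{n(1+g_{j-1})}-\frac{\partial_\zeta L_j}n.
\end{equation}
By \eqref{ward}, $|\partial_wQ_j|\le\Im Q_j/\eta$, so
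\begin{equation}\label{rank}
|g_j-g_{j-1}|\le1/(n\eta).
\end{equation}

\subsection{A bound for partial sums of $L_j$}

Fix $0<\delta\le1/8$ and two constants $C_1,C_2\ge1$, to be chosen in Section \ref{s53}. Put $k_j=k+d-j$. For $\ell\ge0$, let
\[
\Lambda_\ell=2^\ell k,\qquad J_\ell=\{1\le j\le d:\Lambda_\ell\le k_j<2\Lambda_\ell\},\qquad
r_\ell=\frac{\delta^4\Lambda_\ell}{8n},\qquad\vartheta_\ell=\frac{\delta^{C_2}}{(\ell+1)^2}.
\]
For $k\ge1$, the block $J_\ell$ has at most $2\Lambda_\ell$ elements. Define the convex sets
\[
\Omega_\ell=\Bigl\{w:|w|\le\frac{4\Lambda_\ell}{n\delta},\ v+\Im w\ge8r_\ell\Bigr\},\qquad
\Omega_\ell^+=\{(w,\zeta):\operatorname{dist}(w,\Omega_\ell)\le r_\ell,\ |\zeta|\le r_\ell\}.
\]
The closed bidisc of radius $2r_\ell$ about any point of $\Omega_\ell^+$ lies in $\mathcal D$. For $j\in J_\ell$, let $\chi_j$ be the indicator of the $\mathcal F_{j-1}$-measurable event that
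\begin{equation}\label{chi}
\Im g_{j-1}\ge\delta^{C_1}\quad\text{and}\quad\|n^{-1}\bR_{j-1}\|_q^q\le\delta^{-C_1}\Lambda_\ell^{1-q}\qquad\text{throughout }\Omega_\ell^+,
\end{equation}
and set $U_j=\sum_{l\in J_\ell,\,l\le j}\chi_lL_l$.

\begin{lemma}\label{l2}
There is $C_0$, depending only on $q,M_0,C_1,C_2$, such that the following holds when $k\ge\delta^{-C_0}\kappa_n$. With probability at least $1-\exp(-\delta^{C_0}\psi(k))$,
\begin{equation}\label{good}
\sup_{\Omega_\ell^+}|\Im U_j|\le2\vartheta_\ell\Lambda_\ell\qquad\text{for all }\ell\ge0\text{ and }j\in J_\ell.
\end{equation}
\end{lemma}

\begin{proof}
Below, $C$ is a changing constant depending only on $q,M_0,C_1,C_2$. Constant factors are absorbed into powers of $\delta$. Fix $\ell$, drop it from the notation, and fix a point of $\Omega^+$.

Put $\xi_j=(Q_j-g_{j-1})/(1+g_{j-1})$ and $\beta_j=\Im L_j$. Then $\beta_j$ is the principal argument of $1+\xi_j$. Treating $|\xi_j|\le1/2$ and $|\xi_j|>1/2$ separately, we find
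\[
|\beta_j|\le M\min(1,|\xi_j|),\qquad|\beta_j-\Im\xi_j|+\beta_j^2\le M|\xi_j|^q.
\]
On $\{\chi_j=1\}$ we have $E_{j-1}\xi_j=0$. By \eqref{mom} and \eqref{chi}, on this event,
\begin{equation}\label{beta}
|E_{j-1}\beta_j|+E_{j-1}\beta_j^2\le\delta^{-C}(\kappa_n/\Lambda)^{q-1}.
\end{equation}
Since $e^{\pm\lambda\beta_j}\le1\pm\lambda\beta_j+\lambda^2e^{\pi\lambda}\beta_j^2$ for $\lambda>0$, it follows that
\[
E_{j-1}e^{\pm\lambda\chi_j\beta_j}\le\exp\bigl(\delta^{-C}e^{4\lambda}(\kappa_n/\Lambda)^{q-1}\bigr).
\]
Take $\lambda=\frac{q-1}8\log(\Lambda/\kappa_n)$. The maximal inequality for nonnegative supermartingales gives
\[
P\Bigl(\max_{j\in J_\ell}|\Im U_j|>\vartheta\Lambda\Bigr)\le2\exp\bigl(-\lambda\vartheta\Lambda+2\Lambda\delta^{-C}(\kappa_n/\Lambda)^{(q-1)/2}\bigr)\le2e^{-\lambda\vartheta\Lambda/2}.
\]
The last step holds for all $\ell$ once $C_0$ is large, because $\kappa_n/\Lambda\le2^{-\ell}\delta^{C_0}$.

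Under (B$'$), use also $\|n^{-1}\bR_{j-1}\|\le\delta^{-C}/\Lambda$, which follows from \eqref{ward}. As $|\beta_j|<\pi$, we get $P_{j-1}(\chi_j|\beta_j|>t)\le4\exp(-\delta^C\Lambda t^2)$ for all $t>0$. With \eqref{beta}, this gives $E_{j-1}e^{\pm\lambda\chi_j\beta_j}\le\exp(\delta^{-C}\lambda^2/\Lambda)$ for $\lambda\ge1$. We then take $\lambda=\delta^C\vartheta\Lambda/4$, which is at least $1$ for large $C_0$.

Thus, under either assumption,
\[
P\Bigl(\max_{j\in J_\ell}|\Im U_j|>\vartheta\Lambda\Bigr)\le2\exp\bigl(-\delta^C2^\ell(\ell+1)^{-4}\psi(k)\bigr).
\]
The function $\Im U_j$ is harmonic in each variable and bounded by $2\pi\Lambda$ on $\mathcal D$. Its gradient on $\Omega^+$ is therefore at most $M\Lambda/r$. To obtain \eqref{good}, it suffices to have the bound $\vartheta\Lambda$ on a net of mesh $\vartheta r/M$ in $\Omega^+$. Such a net needs at most $\delta^{-C}(\ell+1)^8$ points. Summing over the net and over $\ell$, and using $\psi(k)\ge k\ge\delta^{-C_0}$, proves the lemma for large $C_0$.
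\end{proof}

\subsection{Bounds for $g_j$ and $e_j$ along a characteristic}\label{s53}

\begin{lemma}\label{l3}
There is $C_0$, depending only on $q$ and $M_0$, such that for $0<\delta\le1/8$ and $k\ge\delta^{-C_0}\kappa_n$ the following implication holds with probability at least $1-\exp(-\delta^{C_0}\psi(k))$. Put $\gamma=g_d(0)$. If
\begin{equation}\label{hyp}
\Im\gamma\ge\delta,\qquad|1+\gamma|\le1/\delta,\qquad N_{\bS_d}(x,y)\le ny/\delta\quad\text{for all }y\ge v,
\end{equation}
then there is $w\in\Cp$ such that
\begin{equation}\label{concl}
\Bigl|w+\frac d{n(1+\gamma)}\Bigr|\le\frac{\delta d}n,\qquad|g_0(w)-\gamma|\le\delta,\qquad|e_0(w)-e_d(0)|\le\delta.
\end{equation}
\end{lemma}

\begin{proof}
We assume \eqref{good} and \eqref{hyp} and argue deterministically. Define
\[
w_d=0,\qquad w_{j-1}=w_j-\frac1{n(1+g_{j-1}(w_j))}.
\]
Then $\Im w_{j-1}>\Im w_j$, so the path is well defined. We prove by downward induction that
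\begin{equation}\label{ind}
|g_j(w_j)-\gamma|+|e_j(w_j)-e_d(0)|\le\delta^4.
\end{equation}
This is trivial for $j=d$. Suppose that it holds for the indices $j,\ldots,d$, where $j\ge1$.

\emph{Location of the path.} For $l\ge j$, \eqref{rank} gives
\begin{equation}\label{near}
|g_{l-1}(w_l)-\gamma|\le\delta^4+1/k\le2\delta^4.
\end{equation}
Hence $\Im g_{l-1}(w_l)\ge\delta/2$ and $|1+g_{l-1}(w_l)|\le2/\delta$. It follows that
\[
|w_{l-1}-w_l|\le\frac2{n\delta},\qquad\Im(w_{l-1}-w_l)\ge\frac{\delta^3}{8n}\ge\frac{\delta^4}n.
\]
Thus $|w_l|\le2k_l/(n\delta)$ and $v+\Im w_l\ge\delta^4k_l/n$. In particular, $w_l\in\Omega_\ell$ whenever $l\ge j$ and $l\in J_\ell$.

\emph{The indicators $\chi_l$, $l\ge j$, equal one.} Let $l\in J_\ell$. Apply Harnack's inequality to $\Im g_{l-1}$, first in the half-plane $\Im w>-v$ starting from $w_l$, and then in $\zeta$. This gives $\Im g_{l-1}\ge\delta^{11}/M$ on $\Omega_\ell^+$.

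On the same set, $\bG_{l-1}^{-1}$ differs from $\bS_d-x\bI$ by a matrix of rank at most $2\Lambda_\ell$ plus a matrix of norm at most $y_0=5\Lambda_\ell/(n\delta)$. For $y\ge y_0$, the number of singular values of $\bR_{l-1}$ exceeding $1/y$ is therefore at most
\[
2\Lambda_\ell+N_{\bS_d}(x,2y)\le3ny/\delta.
\]
None exceeds $1/r_\ell$, by \eqref{ward}. Since $y_0/r_\ell=40\delta^{-5}$, the number exceeding $s$ is at most $M\delta^{-6}n/s$ for every $s>0$. Consequently,
\[
\|n^{-1}\bR_{l-1}\|_q^q\le M\delta^{-6}n^{1-q}\int_0^{1/r_\ell}qs^{q-2}\,ds\le\frac{M\delta^{-10}}{q-1}\Lambda_\ell^{1-q}.
\]
So \eqref{chi} holds for a suitable $C_1=C_1(q)$.

\emph{Summation by parts.} The derivatives of a holomorphic function at the center of a disc are controlled by the supremum of its imaginary part. Hence \eqref{good} implies, for $\partial\in\{\partial_w,\partial_\zeta\}$, $w\in\Omega_\ell$ and $l\in J_\ell$,
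\[
|\partial U_l(w)|\le M\vartheta_\ell\Lambda_\ell/r_\ell,\qquad|\partial_w\partial U_l(w)|\le M\vartheta_\ell\Lambda_\ell/r_\ell^2.
\]
The part of the path with indices $l\in J_\ell$, $l\ge j$, lies in the convex set $\Omega_\ell$ and has length at most $4\Lambda_\ell/(n\delta)$. For these indices the $L_l$ are the increments of $U_l$. Summation by parts gives
\begin{equation}\label{abel}
\Bigl|\frac1n\sum_{l\in J_\ell,\,l\ge j}\partial L_l(w_l)\Bigr|\le\frac{M\vartheta_\ell\Lambda_\ell}{nr_\ell}\Bigl(1+\frac{4\Lambda_\ell}{n\delta r_\ell}\Bigr)\le M\delta^{-9}\vartheta_\ell.
\end{equation}

\emph{Closing the induction.} A holomorphic function $g$ with $\Im g\ge0$ on $\{\Im w>-v\}$ satisfies $|g''|\le2\Im g/(v+\Im w)^2$. On the segment from $w_l$ to $w_{l-1}$, Harnack's inequality gives $\Im e_{l-1}\le\Im g_{l-1}\le M/\delta$, provided that $k\ge4\delta^{-5}$. By \eqref{step}, the definition of the path and Taylor's formula,
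\begin{align*}
g_{l-1}(w_{l-1})-g_l(w_l)&=n^{-1}\partial_wL_l(w_l)+O(\delta^{-11}k_l^{-2}),\\
e_{l-1}(w_{l-1})-e_l(w_l)&=n^{-1}\partial_\zeta L_l(w_l)+O(\delta^{-11}k_l^{-2}).
\end{align*}
Sum over $l\ge j$ and use \eqref{abel}. The left side of \eqref{ind} at the index $j-1$ is at most $M\delta^{C_2-9}+M\delta^{-11}/k$, with $M$ absolute. This is at most $\delta^4$ if first $C_2$ and then $C_0$ are chosen large. The induction is complete.

Take $w=w_0=-n^{-1}\sum_l(1+g_{l-1}(w_l))^{-1}$. By \eqref{near}, each term of the sum is within $4\delta^2\le\delta$ of $(1+\gamma)^{-1}$. Together with \eqref{ind} for $j=0$, this proves \eqref{concl}.
\end{proof}

\subsection{A bound for the number of large eigenvalues}

We return to $\bA_n$. Its norm need not be bounded under (B), but it becomes bounded after a few observations are removed. The proof adapts the barrier method of Batson, Spielman and Srivastava \cite{BSS}, in the random form of Srivastava and Vershynin \cite{SV}.

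\begin{lemma}\label{l4}
There are a constant $M_1$ and a matrix $\widetilde\bA$, obtained by deleting a random number $Z$ of the rank-one summands of $\bA_n$, such that for large $n$ and all $t>0$,
\[
P(\widetilde\bA\le M_1\bT_n)\ge1-e^{-\sqrt n},\qquad P(Z\ge t)\le\bigl(Mn(\kappa_n/n)^{q-1}/t\bigr)^t.
\]
Under {\rm(B$'$)}, $P(Z\ge1)\le e^{-\sqrt n/M}$.
\end{lemma}

\begin{proof}
Let $\bY_0=0$ and $u_0=1+4\sup_nc_n$. We construct adapted $\bY_j$ and $u_j$ such that $\bB_j=(u_j\bI-\bY_j)^{-1}$ is positive definite and $\tr\bB_j^2\le p/u_0^2$. These properties imply $\tr\bB_j\le n/4$ and $\|\bB_j\|\le\|\bB_j\|_2\le\sqrt n$.

Write $\bB=\bB_{j-1}$, $\by=n^{-1/2}\bx_j$ and $\sigma=8\by^T\bB^3\by/\tr\bB^3$. If $\by^T\bB\by\le1/2$ and $\sigma\le n^{-1/2}$, set $\bY_j=\bY_{j-1}+\by\by^T$ and $u_j=u_{j-1}+\sigma$. Otherwise delete observation $j$ and change nothing.

In the first case let $\widehat\bB=(u_j\bI-\bY_{j-1})^{-1}$. Since $1-(1+s)^{-2}\ge3s/4$ on $[0,1]$,
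\[
\tr\widehat\bB^2\le\tr\bB^2-\tfrac34\sigma\tr\bB^3=\tr\bB^2-6\by^T\bB^3\by.
\]
As $\by^T\widehat\bB\by\le1/2$, the Sherman--Morrison formula shows that $\bB_j>0$ and
\[
\tr\bB_j^2\le\tr\widehat\bB^2+4\by^T\bB^3\by+4(\by^T\bB^2\by)^2\le\tr\widehat\bB^2+6\by^T\bB^3\by\le\tr\bB^2.
\]
Here we used $(\by^T\bB^2\by)^2\le(\by^T\bB\by)(\by^T\bB^3\by)$. The required properties are thus preserved.

The increments of $u_j$ lie in $[0,n^{-1/2}]$ and have conditional mean at most $8/n$. Hence $Ee^{\sqrt n(u_n-u_0)}\le e^{16\sqrt n}$. The first claim follows with $M_1=u_0+17$ and $\widetilde\bA=\bT_n^{1/2}\bY_n\bT_n^{1/2}$.

For $n\ge256$, a deletion at step $j$ requires
\[
\bx_j^T\bB\bx_j-\tr\bB>n/4\qquad\text{or}\qquad\bx_j^T\bB^3\bx_j-\tr\bB^3>(\sqrt n/16)\tr\bB^3.
\]
We have $\|\bB\|_q^q\le p+\tr\bB^2\le Mn$ and $\|\bB^3\|_q\le\tr\bB^3$. By \eqref{mom}, the conditional probability of deletion is at most $M\kappa_n^{q-1}(n^{1-q}+n^{-q/2})\le M(\kappa_n/n)^{q-1}$. Chernoff's bound gives the second claim. Under (B$'$), this conditional probability is at most $4e^{-\sqrt n/M}$, which gives the third.
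\end{proof}

\subsection{Stability of the limiting equation}

Let $\mathcal R=\{x+iy:a\le x\le b,\ 0\le y\le1\}$ and $w^0(z)=z\underline m(z)$. By \eqref{MP}, for $z\in\Cp$,
\begin{equation}\label{fix}
-\frac1{w^0}=1-c\int\frac{t\,dH(t)}{z+tw^0},\qquad m(z)=-\int\frac{dH(t)}{z+tw^0}.
\end{equation}
The first identity keeps $w^0$ away from zero on $\mathcal R$, since its right side is bounded when $|w^0|\le a/2$. Thus $w^0$ and $\gamma^0=-1-1/w^0$ are continuous on $\mathcal R$. Both have positive imaginary part when $\Im z>0$, since $H$ is not the point mass at $0$. The same is true when $z=x$ and $f(x)>0$, and \eqref{fix} then persists by continuity.

\begin{lemma}\label{l5}
Given $\eps_1>0$ and $M_2>0$, there are $\delta>0$ and $n_0$ with the following property. Let $n\ge n_0$, $z\in\mathcal R$ and $w\in\Cp$, and suppose that
\[
\Im\gamma\ge\eps_1,\qquad|1+\gamma|\le M_2,\qquad\Bigl|w+\frac1{1+\gamma}\Bigr|\le\delta,\qquad\Bigl|\gamma+c_n\int\frac{t\,dH_n(t)}{z+tw}\Bigr|\le\delta.
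\]
Then
\[
|\gamma-\gamma^0(z)|+|w-w^0(z)|+\Bigl|m(z)+\int\frac{dH_n(t)}{z+tw}\Bigr|\le\eps_1.
\]
\end{lemma}

\begin{proof}
Otherwise, take counterexamples with $\delta\to0$ and $n\to\infty$, and pass to a limit $(z,\gamma,w)$. Then $w=-1/(1+\gamma)\in\Cp$, and $z+tw$ does not vanish for $t\in[0,1]$. So the integrals converge, and $w$ is a fixed point of
\[
\Phi_z(w)=-\Bigl(1-c\int\frac{t\,dH(t)}{z+tw}\Bigr)^{-1}.
\]
This is a holomorphic self-map of $\Cp$. It is not the identity, because $\Phi_z(iy)\to-1$ as $y\to\infty$. By Schwarz's lemma it has at most one fixed point. If $\Im z>0$, then \eqref{fix} gives $w=w^0(z)$. If $z$ is real, Hurwitz's theorem provides fixed points of $\Phi_{z+iy}$ that tend to $w$ as $y\downarrow0$, so again $w=w^0(z)$. All three differences therefore tend to zero, a contradiction.
\end{proof}

\subsection{Convergence of $\gamma_n$ and $\rho_v$}

Given $\eps\in(0,1)$, we choose small constants $\tau$, $\eps_1$ and $\delta$, in that order, and finally the constant in Theorem \ref{t4}. We take $\delta\le\eps_1\le\eps$ and $\tau\le\eps$, and also $\tau\le\tau_0$ if $q<2$. Let $\Pi$ be the spectral projection of $\bT_n$ for $[\tau,1]$. Put
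\[
z_\ell=x+i2^\ell v,\qquad\gamma_{(\ell)}=\gamma_n(z_\ell),\qquad\delta_\ell=\delta/(\ell+1)^2,\qquad0\le\ell\le\ell_*,
\]
where $2^{\ell_*}v\in(1/2,1]$. We work on the event where
\begin{itemize}
\item the implication of Lemma \ref{l3} holds for every pair $(z_\ell,\delta_\ell)$, with $\bS_0=0$, $d=n$, $\bT=\bT_n$ and $\bD=\tau\Pi$;
\item $\widetilde\bA\le M_1\bT_n$ and $Z\le\delta n$, and also $Z\le\delta nv$ if $q=2$.
\end{itemize}
Since $\psi(2^\ell nv)\ge2^\ell\psi(nv)$, Lemmas \ref{l3} and \ref{l4} show that this event has the required probability once the constant in the theorem is large. The constants $M$ in the rest of the proof do not depend on $\eps$, $\tau$, $\eps_1$ or $\delta$. Note that now
\[
g_0(w)=-c_n\int\frac{t\,dH_n(t)}{z+tw},\qquad e_0(w)=-c_n\tau\int_{[\tau,1]}\frac{dH_n(t)}{z+tw}.
\]

\emph{Step 1: counting eigenvalues.} We claim that
\begin{equation}\label{count}
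N_{\bA_n}(x,y)\le Mny\bigl(1+\Im\gamma_n(x+iy)\bigr),\qquad y\ge v.
\end{equation}
This is trivial for $y\ge a/2$. For $y<a/2$, let $\mathcal V$ be the spectral subspace of $\bA_n$ for $[x-y,x+y]$. The compression of $\bT_n$ to $\mathcal V$ has trace at most $2ny\Im\gamma_n(x+iy)$.

If $q<2$, this compression is at least $\tau_0\bI$, because $\mathcal V$ lies in the range of $\bT_n$. If $q=2$, consider unit vectors $\bu\in\mathcal V\cap\ker(\bA_n-\widetilde\bA)$. They satisfy $a/2\le\bu^T\bA_n\bu\le M_1\bu^T\bT_n\bu$, and this subspace has codimension at most $Z\le ny$ in $\mathcal V$. In both cases \eqref{count} follows.

\emph{Step 2: an upper bound for $|\gamma_{(\ell)}|$.} The spectral representation of $\gamma_n$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{har}
\tfrac12\le\frac{\Im\gamma_{(\ell)}}{\Im\gamma_{(\ell+1)}}\le2,\qquad
|\gamma_{(\ell)}-\gamma_{(\ell+1)}|\le\bigl(\tfrac12\Im\gamma_{(\ell)}\Im\gamma_{(\ell+1)}\bigr)^{1/2}\le\min(\Im\gamma_{(\ell)},\Im\gamma_{(\ell+1)}).
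\end{equation}
Let $M_3=\sup_n\max\{4/a,\,3+2c_n/a,\,1+2c_n\}$. We show by downward induction that
\begin{equation}\label{bdd}
|1+\gamma_{(\ell)}|\le M_3+\sum_{l\ge\ell}\delta_l\le M_3+1.
\end{equation}
For $\ell=\ell_*$, use $|\gamma_{(\ell_*)}|\le2c_n$. Suppose that \eqref{bdd} holds for all indices above $\ell$. By \eqref{har}, $|1+\gamma_{(\ell)}|\le2M_3+2$. Comparing $y$ with the nearest dyadic scale, we get $\Im\gamma_n(x+iy)\le M$ for all $y\ge2^\ell v$. By \eqref{count}, the last two conditions of \eqref{hyp} hold at $(z_\ell,\delta_\ell)$ when $\delta$ is small.

If $\Im\gamma_{(\ell)}<\delta_\ell$, then \eqref{bdd} follows from \eqref{har}. Otherwise Lemma \ref{l3} supplies a point $w$. Were $|1+\gamma_{(\ell)}|>M_3$, we would have $|w|\le a/4+\delta\le a/2$. Then $|g_0(w)|\le2c_n/a$, and so $|1+\gamma_{(\ell)}|\le2+2c_n/a<M_3$, a contradiction.

This proves \eqref{bdd}, and with \eqref{count} it proves part (ii). It also shows that Lemmas \ref{l3} and \ref{l5}, the latter with $M_2=M_3+1$, apply at every $\ell$ for which $\Im\gamma_{(\ell)}\ge\eps_1$.

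\emph{Step 3: a lower bound for $\Im\gamma_{(\ell)}$.} Comparison with $\widetilde\bA$ gives
\[
\Im\gamma_{(\ell_*)}\ge\frac{\tr\bT_n}{2n((M_1+b)^2+1)}-4\delta.
\]
Since $n^{-1}\tr\bT_n\to c\int t\,dH(t)>0$, the right side exceeds $\eps_1$ when $\eps_1$ and $\delta$ are small. By compactness, we may also choose $\eps_1$ so that $\Im\gamma^0(z)\ge3\eps_1$ for all $z\in\mathcal R$ with $f(\Re z)\ge\eps$.

Suppose that $f(x)\ge\eps$. If $\Im\gamma_{(\ell)}\ge\eps_1$, then Lemma \ref{l5} gives $|\gamma_{(\ell)}-\gamma^0(z_\ell)|\le\eps_1$. Hence $\Im\gamma_{(\ell)}\ge2\eps_1$, and \eqref{har} gives $\Im\gamma_{(\ell-1)}\ge\eps_1$. By induction,
\begin{equation}\label{low}
f(x)\ge\eps\quad\Longrightarrow\quad\Im\gamma_{(0)}\ge\eps_1\ \text{ and }\ |\gamma_{(0)}-\gamma^0(z_0)|\le\eps_1.
\end{equation}
Taking $\eps_1\le\eps/2$, we obtain part (iii) from the uniform continuity of $\gamma^0$.

\emph{Step 4: removing the weight $\bT_n$.} Put $Y=p^{-1}\Im\tr\Pi(\bA_n-z_0\bI)^{-1}$. We claim that
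\begin{equation}\label{rem}
0\le\pi\rho_v(x)-Y\le M(\tau+v+\delta).
\end{equation}
If $q<2$, then $\bI-\Pi$ projects onto $\ker\bT_n\subset\ker\bA_n$, so the difference is at most $v/a^2$.

If $q=2$, replacing $\bA_n$ by $\widetilde\bA$ changes each of $\pi\rho_v(x)$ and $Y$ by at most $2Z/(pv)\le M\delta$. A unit eigenvector $\bu$ of $\widetilde\bA$ with eigenvalue $\lambda\ge a/2$ satisfies $\lambda\bu\bu^T\le M_1\bT_n$. Hence $\|(\bI-\Pi)\bu\|^2\le2M_1\tau/a$. Since $\rho_v(x)\le M$ by \eqref{count} and \eqref{bdd}, these eigenvectors contribute at most $M\tau$ to the difference. The others contribute at most $4v/a^2$. This proves \eqref{rem}.

If $\Im\gamma_{(0)}<\eps_1$, then $f(x)<\eps$ by \eqref{low}, and $0\le Y\le\eps_1/(c_n\tau)\le\eps$ for small $\eps_1$.

If $\Im\gamma_{(0)}\ge\eps_1$, take $w$ from Lemma \ref{l3} at $z_0$. The last inequality of \eqref{concl} gives
\[
\Bigl|Y+\Im\int_{[\tau,1]}\frac{dH_n(t)}{z_0+tw}\Bigr|\le\frac\delta{c_n\tau}\le\eps.
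\]
By Lemma \ref{l5}, $|w|\le1+\max_{\mathcal R}|w^0|$. For small $\tau$ we thus have $|\Im(z_0+tw)^{-1}|\le M(v+\tau)$ when $t<\tau$. Using Lemma \ref{l5} once more, we get $|Y-\Im m(z_0)|\le M(\eps+v)$.

Finally, $\Im m(x+iv)\to\pi f(x)$ uniformly on $[a,b]$ as $v\to0$. In both cases, \eqref{rem} yields $|\rho_v(x)-f(x)|\le M\eps$ for small $v$. As $\eps$ is arbitrary, part (i) follows.\qed

\section{Proof of Theorem \ref{t3}}\label{s6}

We let the last observations occasionally avoid small spectral windows of the matrix formed from the earlier ones. The eigenvalues in an avoided window stay in place, while other eigenvalues move into it. The resulting excess is visible to the kernel.

\subsection{Construction of the array}

Put $k=nh$. Pass to a subsequence on which $k\le M\kappa_n$ in case (i), $k\log(k/\kappa_n)\le M\log n$ in case (ii), or $k^2\le M\log n$ in case (iii). For all other $n$, and for small $n$, use independent standard normal vectors.

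Let $\theta\in(0,1]$ and $\sigma\in(0,1)$ be constants, and put $d=\lfloor\theta k\rfloor=o(n)$. In the three cases, respectively, set
\[
(N,\varpi)=(1,\,1-\sigma^2),\qquad(\lfloor n^{1/4}\rfloor,\,\kappa_n/k),\qquad(\lfloor n^{1/4}\rfloor,\,e^{-k}).
\]
Take $\theta=1$ in case (i). In the other cases take $\theta$ so small that $\varpi^d\ge n^{-1/8}$. The constant $\sigma$ is chosen at the end.

Let $\by_1,\ldots,\by_n$ be independent standard normal vectors. Put $\bx_j=\by_j$ for $j\le n-d$, and $\bS=n^{-1}\sum_{j\le n-d}\bx_j\bx_j^T$. Fix $x_0\in(a,b)$ with $f(x_0)>0$, and let $t_l=x_0+ln^{-1/2}$ for $1\le l\le N$. Let $\Pi_l$ be the spectral projection of $\bS$ for $[t_l,t_l+\sigma h]$ if its rank is at most $k$, and let $\Pi_l=0$ otherwise. These projections are mutually orthogonal, since $k=O(\log n)$ when $N>1$.

Let $\epsilon_{lj}$ be i.i.d., independent of the $\by_j$, and equal to $0$ with probability $\varpi$ and to $1/(1-\varpi)$ otherwise. For $j>n-d$, define
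\[
\bx_j=\Sigma_j^{1/2}\by_j,\qquad\Sigma_j=\bI+\sum_l(\epsilon_{lj}-1)\Pi_l.
\]
We use the natural filtration of $(\bx_j)$. Then $E_{j-1}\bx_j=0$ and $E_{j-1}\bx_j\bx_j^T=\bI$. Since $\sum_l(\tr\bB\Pi_l)^2\le k\|\bB\|_2^2$, conditioning on $\Sigma_j$ gives
\begin{equation}\label{var}
E_{j-1}|\bx_j^T\bB\bx_j-\tr\bB|^2\le\Bigl(\frac2{(1-\varpi)^2}+\frac{k\varpi}{1-\varpi}\Bigr)\|\bB\|_2^2.
\end{equation}
In cases (i) and (ii) the factor is $O(\kappa_n)$, which is \eqref{mom} for $q=2$. We also have $E_{j-1}|\bx_j^T\bB\bx_j-\tr\bB|\le2\|\bB\|_1$. Apply the Riesz--Thorin theorem to the vector of eigenvalues of $\bB$, with the eigenvectors fixed. This gives \eqref{mom} for every $q\in(1,2]$.

In case (iii), $E\exp(k(\epsilon_{lj}-1)^2)\le3$. Hence, given $\bS$, the sum $\tr\bB\Sigma_j-\tr\bB=\sum_l(\epsilon_{lj}-1)\tr\bB\Pi_l$ is sub-Gaussian with variance parameter $M\|\bB\|_2^2$. Since $\|\Sigma_j\|\le2$, the Hanson--Wright inequality for $\by_j$, given $\Sigma_j$, now yields (B$'$).

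\subsection{Reduction to a single window}

In cases (ii) and (iii), let $P^{(l)}$ be the law conditioned on $\epsilon_{lj}=0$ for all $j>n-d$. The number $Z'$ of indices $l$ for which this event occurs is binomial, with mean $N\varpi^d\to\infty$. The density of $N^{-1}\sum_lP^{(l)}$ with respect to $P$ is $Z'/EZ'$, which tends to $1$ in $L^1$. In case (i), put $P^{(1)}=P$.

It is therefore enough to find constants $u_*\in\mathbb{R}$ and $\eps_*>0$ such that, for every sequence $l=l(n)\le N$,
\begin{equation}\label{goal}
P^{(l)}\bigl(|f_n(t_l+u_*h)-f(x_0)|>\eps_*\bigr)\to1.
\end{equation}
Indeed, $t_l+u_*h\to x_0$ uniformly in $l$, so \eqref{goal} rules out uniform consistency under $P$. In case (i) it also rules out \eqref{mean}.

Let $\bS'$ and $\bA'$ be the compressions of $\bS$ and $\bA_n$ to $\ker\Pi_l$. Let $\bS''$ be the restriction of $\bS$ to the range of $\Pi_l$. With $P^{(l)}$-probability tending to one,
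\begin{equation}\label{rk}
\operatorname{rank}(\bA_n-\bA'\oplus\bS'')\le4\sigma^2k.
\end{equation}
To see this, note that the rank is at most twice the number of $j$ with $\epsilon_{lj}\ne0$. This number is binomial with parameters $d$ and $\sigma^2$ in case (i), and is zero otherwise.

Under $P^{(l)}$ and given $\bS$, the matrix $\bA'$ arises from $\bS'$ as in Section \ref{s51}, with $\bT=\bI$. By the computation in \eqref{var}, the projected vectors satisfy \eqref{mom} with $q=2$ and with parameter $1$, $\kappa_n$ and $1$ in the three cases. This parameter is $o(k)$. So, for fixed $\xi\in\Cp$ and $\delta$, the implication of Lemma \ref{l3} holds for $\bA'$ at $z=t_l+h\xi$ with probability tending to one.

\subsection{The local limit of $f_n$}

For a symmetric matrix $\bB$, let $\nu^{\bB}$ place mass $1/k$ at $(\lambda-t_l)/h$ for each eigenvalue $\lambda$, and put
\[
\Gamma^{\bB}(\xi)=\int\frac{\nu^{\bB}(du)}{u-\xi}=\frac1n\tr\bigl(\bB-(t_l+h\xi)\bI\bigr)^{-1}.
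\]
Set
\[
\gamma_*=\gamma^0(x_0),\qquad\alpha=\frac{\Im\gamma_*}\pi=cf(x_0),\qquad\omega=-\frac\theta{1+\gamma_*}\in\Cp,\qquad\varphi(u)=\frac{\Im\omega}{\pi|u+\omega|^2}.
\]
The function $\varphi$ is a Cauchy density, so $\widehat K(1-\widehat\varphi)$ is nonzero at small nonzero frequencies. We may thus fix a continuity point $u_*$ of $K$ with
\begin{equation}\label{ustar}
K(u_*)\ne K*\varphi(u_*).
\end{equation}
This choice does not depend on $\sigma$.

Up to the factor $(n-d)/n\to1$, $\bS$ is a Gaussian sample covariance matrix, and its law under $P^{(l)}$ is unchanged. By Theorem \ref{t4}(iii) and \eqref{mean},
\begin{equation}\label{Slim}
\Gamma^{\bS}(\xi)\to\gamma_*\quad(\xi\in\Cp),\qquad\int K(u_*-u)\,\nu^{\bS}(du)\to\alpha
\end{equation}
in probability. By Theorem \ref{t4}(ii), with probability tending to one, $N_{\bS}(t_l,y)\le Mny$ for all $y\ge h$.

Suppose that \eqref{goal} fails for the value of $\eps_*$ specified below. By a diagonal argument, we can choose sample points along a subsequence, outside the event in \eqref{goal}, with the following properties. The bound on $N_{\bS}$ and \eqref{rk} hold. The limits \eqref{Slim} hold for all $\xi$ with rational coordinates. For each such $\xi$ and each rational $\delta\in(0,1/8]$, the implication of Lemma \ref{l3} holds for large $n$. The rest of the argument is deterministic.

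By Montel's theorem, $\Gamma^{\bS}\to\gamma_*$ locally uniformly, and hence $\nu^{\bS}\to\alpha\,du$ vaguely. If $\alpha\sigma<1$, the rank restriction on $\Pi_l$ is eventually inactive. Therefore
\[
\nu^{\bS''}\to\alpha I(0\le u\le\sigma)\,du,\qquad\Gamma^{\bS'}(\xi)\to\Gamma_0(\xi):=\gamma_*-\alpha\int_0^\sigma\frac{du}{u-\xi}.
\]
By \eqref{rank}, $|\Gamma^{\bA'}-\Gamma^{\bS'}|\le1/\Im\xi$. Along a further subsequence, $\Gamma^{\bA'}$ converges locally uniformly to a holomorphic function $\Gamma$ with $\Im\Gamma\ge0$ and $\Gamma(iy)\to\gamma_*$ as $y\to\infty$. By the minimum principle, $\Im\Gamma>0$ on $\Cp$.

Interlacing gives $N_{\bA'}(x,y)\le N_{\bS}(x,y)+d$. Thus, for each $\xi$, condition \eqref{hyp} holds for $\bA'$ for all small $\delta$ and large $n$. In \eqref{concl}, let $n\to\infty$ and then $\delta\to0$. We obtain, first for rational $\xi$ and then by continuity,
\begin{equation}\label{sub}
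\Gamma(\xi)=\Gamma_0\Bigl(\xi-\frac\theta{1+\Gamma(\xi)}\Bigr),\qquad\xi\in\Cp.
\end{equation}

The constants below depend only on $\gamma_*$, $\theta$ and $K$. The set of $\xi$ with $|\Gamma(\xi)-\gamma_*|\le\sqrt\sigma$ is nonempty and closed in $\Cp$. On this set, for small $\sigma$, the argument of $\Gamma_0$ in \eqref{sub} has imaginary part at least $\Im\omega/2$. So $|\Gamma-\gamma_*|\le M\sigma<\sqrt\sigma$ there. The set is therefore also open, and it equals $\Cp$. Substituting this bound into \eqref{sub} gives
\[
\Gamma(\xi)=\gamma_*+\frac{\alpha\sigma}{\xi+\omega}+O(\sigma^2)\qquad\text{uniformly on }\Cp.
\]
By Stieltjes inversion, $\nu^{\bA'}$ converges vaguely to a measure with density $\alpha-\alpha\sigma\varphi(u)+O(\sigma^2)$, where the error is uniform in $u$.

We now integrate $K(u_*-u)$ against $\nu^{\bA'}+\nu^{\bS''}-\nu^{\bS}=\nu^{\bA'}-\nu^{\bS'}$. On $|u|\le R$ we may pass to the limit, since the limiting measures have densities. By interlacing, $\nu^{\bA'}-\nu^{\bS'}$ has a distribution function bounded by $d/k\le1$. The part $|u|>R$ is therefore at most the total variation of $K(u_*-u)I(|u|>R)$, which tends to zero as $R\to\infty$.

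In the same way, \eqref{rk} shows that replacing $\nu^{\bA'}+\nu^{\bS''}$ by $\nu^{\bA_n}$ costs at most $4\sigma^2V(K)$. Using \eqref{Slim}, we conclude that
\begin{align*}
c_nf_n(t_l+u_*h)&=\int K(u_*-u)\,\nu^{\bA_n}(du)\\
&=\alpha+\alpha\int_0^\sigma K(u_*-u)\,du-\alpha\sigma K*\varphi(u_*)+O(\sigma^2)+o(1).
\end{align*}
Since $K$ is continuous at $u_*$, the integral over $[0,\sigma]$ equals $\sigma K(u_*)+o(\sigma)$ as $\sigma\to0$. In view of \eqref{ustar}, we can fix $\sigma$, depending only on $\gamma_*$, $\theta$ and $K$, so that
\[
\liminf_n|f_n(t_l+u_*h)-f(x_0)|\ge2\eps_*,\qquad\eps_*:=\tfrac14\sigma f(x_0)|K(u_*)-K*\varphi(u_*)|>0.
\]
This contradicts the choice of the sample points. Hence \eqref{goal} holds, and Theorem \ref{t3} is proved.\qed

\end{document}
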